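\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\fs}{f^\star}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\Err}{\operatorname{Err}}

\title{The Limits of Robust Risk Minimization for Nonparametric Regression with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The usual way to learn a conditional mean from heavy-tailed data is to minimize a penalized empirical risk built from a robust loss. We prove that no choice of loss, penalty and hypothesis space makes this method minimax optimal in general. For every $\epsilon>0$ there are problems with bounded conditional $(1+\epsilon)$-moments on which every such scheme has polynomially large prediction error, although an exponentially small error is attainable. The loss may be nonconvex or discontinuous, and the scheme may be selected from exponentially many candidates after seeing the data. We also find the exact price of the method. Over target classes of log-cardinality $K$, its best worst-case rate is $(K/(n\log(n/K)))^{2\epsilon/(2\epsilon+1)}$. This holds for smooth, locally quadratic losses with arbitrary hypothesis spaces, and for arbitrary losses minimized within the target class. The Huber loss attains this rate. Under finite variance the exponent is $2/3$, whereas pairwise tests achieve the exponent $1$. The gap persists in classical denoising: for images of bounded variation, no penalty brings such a smooth loss below $n^{-2/5}$, while $n^{-1/2}$ is attainable up to a logarithm.
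\end{abstract}

\section{Introduction and Overview}

Since Huber \cite{huber}, regression has been protected against heavy tails mainly by changing the loss. Feng and Wu \cite{fengwu} analyze this approach for Huber regression in reproducing kernel Hilbert spaces under a $(1+\epsilon)$-moment condition. They argue that it should be judged by the $L_2$ distance to the conditional mean. They also propose a broader program: extend the theory to nonconvex losses and overparameterized models, and so develop robust losses into a rate-optimal methodology. This paper determines how far such a program can go.

\subsection{Risk minimization with a general loss}

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be independent observations with $\E[y_i|x_i]=\fs(x_i)$. In a \emph{random design} the $x_i$ are i.i.d.\ with law $\rho_x$. In a \emph{fixed design} they are distinct deterministic points and $\rho_x$ is their empirical measure. In both cases $\|\cdot\|$ is the norm of $L_2(\rho_x)$. Fix $\epsilon>0$.

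\begin{assumption}\label{as}
$\|\fs\|_\infty\le1$ and $\E[\,|y|^{1+\epsilon}\mid x]\le 20^{1+\epsilon}$.
\end{assumption}

The number $20$ is only a normalization. This condition is stronger than the one in \cite{fengwu}, so our lower bounds also hold under theirs. For a class $\F$ of $[-1,1]$-valued functions and an estimator $\hat f$, let
\[
\Err(\hat f,\F)=\sup\E\|\hat f-\fs\|^2 ,
\]
where the supremum is over conditional laws that satisfy Assumption~\ref{as} with $\fs\in\F$.

\begin{definition}
A \emph{loss} is a function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$ that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. A \emph{scheme} consists of a loss, a set $\HH$ of real functions and a penalty $\Omega:\HH\to\mathbb R$. It outputs
\begin{equation}\label{scheme}
\fz=\arg\min_{f\in\HH}\Big\{\frac1n\sum_{i=1}^n\ell\big(y_i-f(x_i)\big)+\Omega(f)\Big\}.
\end{equation}
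\end{definition}

All three ingredients may depend on $n$, $\epsilon$, $\rho_x$ and $\F$. The space $\HH$ and the penalty $\Omega$ may also depend on $x_1,\dots,x_n$. No convexity, boundedness or capacity condition is imposed. Ties are broken by a linear order on $\HH$ that does not depend on the labels. Some such rule is needed, since every estimator minimizes the zero objective. We assume that the output exists and that its error is measurable.

\subsection{A reference example: the Huber loss}

The Huber loss equals $\ell_\sigma(u)=u^2$ for $|u|\le\sigma$ and $2\sigma|u|-\sigma^2$ otherwise. Some of our results concern losses that share its basic features. Fix a constant $\Lambda\ge2$.

\begin{definition}
A loss is \emph{regular} if, after multiplication by a positive constant, it has a derivative $\psi$ that is $\Lambda$-Lipschitz and satisfies $u\psi(u)\ge u^2$ for $|u|\le1/\Lambda$.
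\end{definition}

Multiplying $\ell$ and $\Omega$ by the same constant does not change $\fz$, so we always use this normalization. For an absolute constant $\Lambda$, the squared loss is regular, and so are the Huber, pseudo-Huber, Tukey, Welsch, Cauchy and Geman--McClure losses at all scales $\sigma\ge1$.

\subsection{Optimality of robust learning: what is known and what is not}

Risk minimization is known to be optimal in several linear models. Examples are adaptive Huber regression with light-tailed covariates \cite{szf} and kernel ridge regression under at least three noise moments \cite{mollenhauer}. Over general classes, least squares can be suboptimal \cite{hanwellner,kp}.

The closest work is that of Fan, Gu and Zhou \cite{fgz}. For the Huber loss over ReLU networks and $\epsilon\ge1$, they prove upper and lower bounds that agree up to logarithms and exhibit the exponent $2\epsilon/(2\epsilon+1)$. Their lower bound balances the Huberization bias against the ability of a network to fit outliers by spikes, and we use the same two effects. Ding, Li and Xue \cite{dlx} extend the upper bound to infinite variance. These results concern one loss and one family of spaces. They leave open whether a redescending loss, a well-designed penalty or a different space removes the gap.

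Optimal rates are known for procedures of other kinds. These include min-max estimators \cite{ac}, median-of-means tournaments \cite{lm}, tree-based estimators for star-shaped classes \cite{lineykov}, and iterated pruning for linear models with infinite variance \cite{tajdini}. Barriers for whole families of penalties are known in high-dimensional linear regression, for separable penalties \cite{zwj} and for convex penalties \cite{cm}. We know of no earlier lower bound for all schemes of the form \eqref{scheme}.

\subsection{Contributions}

First, we show that no scheme is minimax optimal in general, for any finite number of moments (Theorem~\ref{thmA}). The result covers every loss, penalty and hypothesis space. It also covers any data-driven choice among exponentially many schemes, such as cross-validation.

Second, we find the exact worst-case rate of risk minimization, including its logarithmic factor (Theorem~\ref{thmB}). Here the loss is either regular, or arbitrary with $\HH\subset\F$. Unpenalized Huber regression attains the rate, so in this sense the Huber loss cannot be improved.

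Third, we show that the gap occurs in two classical denoising problems with i.i.d.\ noise (Theorem~\ref{thmC}). The table gives the rates, without logarithms.
\begin{center}
\begin{tabular}{lcc}
\hline
Targets & Every regular scheme, at best & Pairwise tests\\
\hline
worst class with $\log|\F|\le K$, $\epsilon<1$ & $(K/n)^{2\epsilon/(2\epsilon+1)}$ & $(K/n)^{2\epsilon/(\epsilon+1)}$\\
worst class with $\log|\F|\le K$, $\epsilon\ge1$ & $(K/n)^{2\epsilon/(2\epsilon+1)}$ & $K/n$\\
signals with $2k$ jumps, $\epsilon\ge1$ & $(k/n)^{2\epsilon/(2\epsilon+1)}$ & $k/n$\\
images of bounded variation, $\epsilon\ge1$ & $n^{-2\epsilon/(4\epsilon+1)}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Road-map of the paper}. Section~2 isolates the one property of minimizers that we use. Section~3 treats arbitrary losses and Section~4 treats regular losses. Section~5 proves the upper bounds and the main theorems. Section~6 discusses their scope and Section~7 concludes.

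\medskip
\noindent\textbf{Notation and convention}. The letters $c,C$ denote positive constants that depend only on $\epsilon$ and $\Lambda$. We write $u\preccurlyeq v$ for $u\le Cv$, and $u\asymp v$ if also $v\preccurlyeq u$. Put $\eb=\min\{\epsilon,1\}$ and $\eta=10^{-5}/\Lambda$. The parameter $\tau$ is the size of the outliers. It always exceeds a sufficiently large constant $C$, and $r=\tau^{-\epsilon}$.

\section{Every Risk Minimizer Obeys a Cycle Inequality}

Since $\HH$ and $\Omega$ are arbitrary, we need a property of $\fz$ that mentions neither. Cyclic monotonicity, familiar from convex analysis \cite{rockafellar} and mechanism design \cite{rochet}, is such a property.

\begin{lemma}\label{cycle}
Fix the inputs and a scheme. Let $y^0,y^1,\dots,y^s=y^0$ be label vectors with outputs $f^0,f^1,\dots$, and let $\mathcal R^j(f)=\frac1n\sum_i\ell(y_i^j-f(x_i))$. Then
\begin{equation}\label{eq:cycle}
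\sum_{j=0}^{s-1}\big[\mathcal R^{j+1}(f^j)-\mathcal R^j(f^j)\big]\ge0 .
\end{equation}
In particular, any two label vectors $y^0,y^1$ satisfy $\sum_i\delta_i\ge0$, where
\begin{equation}\label{delta}
\delta_i=\big[\ell(y_i^0-f^1(x_i))-\ell(y_i^0-f^0(x_i))\big]+\big[\ell(y_i^1-f^0(x_i))-\ell(y_i^1-f^1(x_i))\big].
\end{equation}
The last inequality is strict if $f^0\ne f^1$.
\end{lemma}

\begin{proof}
Sum the inequalities $\mathcal R^{j+1}(f^{j+1})+\Omega(f^{j+1})\le\mathcal R^{j+1}(f^j)+\Omega(f^j)$ around the cycle. The penalties cancel, which gives \eqref{eq:cycle}. If $s=2$ and equality holds, then $f^0$ and $f^1$ both minimize both objectives. The tie-breaking rule then gives $f^0=f^1$.
\end{proof}

Note that $\delta_i=0$ whenever $y_i^0=y_i^1$, whatever the outputs do at $x_i$.

\section{Can Any Loss Be Both Robust and Unbiased?}

\subsection{Identifying the obstruction}

Labels of size $\tau$ can occur with probability $\tau^{-1-\epsilon}$, and then they move the mean by $r$. To reach accuracy $r$, a scheme should give such a label the influence of about $\tau$ ordinary labels. But then one outlier outweighs a true feature of $\fs$ that is seen in far fewer than $\tau$ observations. Missing $k$ such features costs about $k\tau/n$. Balancing this against $r^2$ suggests the rate $(k/n)^{2\epsilon/(2\epsilon+1)}$. The task is to show that no penalty or hypothesis space can compensate.

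\subsection{Towards arbitrary hypothesis spaces: Conflicts on a grid}\label{sec:grid}

Let $k,D,n$ be positive integers, put $N=2kD$ and $m=n/N$, and suppose that
\begin{equation}\label{param}
\tau^{2\epsilon}\le D\le2\tau^{1+4\epsilon},\qquad \eta\tau/2\le m\le\eta\tau .
\end{equation}
The \emph{grid design} is the random design with $\rho_x$ uniform on $\{1/N,\dots,1\}$. Divide the grid into $2k$ blocks of $D$ consecutive points. We define a prior under which the blocks are independent. It does not depend on the scheme.

The first $k$ blocks are \emph{spike blocks}. On such a block, $\fs=0$ with probability $1/2$. Otherwise $\fs$ is uniform among the $2D$ functions $\pm\mathbf 1_{\{a\}}$, with $a$ in the block. Let
\[
J=\{u:|u|\in[2,7]\cup[\tau-1,\tau+3]\},\qquad p_0=1/(mD).
\]
The label at $x$ is uniform on $J$ with probability $p_0$. Otherwise it is \emph{ordinary}: it takes the values $\pm4$ and has mean $\fs(x)/(1-p_0)$.

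The last $k$ blocks are \emph{shift blocks}. On such a block, $\fs=0$ or $\fs=r$ with equal probability. Let $U$ be uniform on $[2,6]$ and $U'$ uniform on $[0,1]$. Put $p_1=9r/(\tau-7/2)$ and $b=-4(r+p_1)/(1-r-p_1)$, and define
\begin{equation}\label{coupling}
(y^0,y^1)=\begin{cases}
(U,-U)&\text{with probability }r\quad\text{(a flip)},\\
(4,\tau+U')&\text{with probability }p_1\quad\text{(an outlier)},\\
(b,b)&\text{otherwise}.
\end{cases}
\end{equation}
Then $\E y^0=0$ and $\E y^1=r$. The labels have the law of $y^0$ if $\fs=0$ and the law of $y^1$ if $\fs=r$.

Since $p_0\le\tau^{-1-\epsilon}$ and $p_1\le10\tau^{-1-\epsilon}$, Assumption~\ref{as} holds. Let $\F_0$ be the set of possible targets. They are step functions with at most $3k$ jumps, and $\log|\F_0|=k\log(4D+2)$.

Fix the inputs. A block is \emph{balanced} if each of its points is sampled between $m/2$ and $2m$ times. A \emph{configuration} of a block consists of the target on it and the labels observed in it. A function $f$ \emph{fits} a configuration if
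\[
\sum_{x\in\text{block}}(f(x)-\fs(x))^2\le1/16 .
\]
As $Dr^2\ge1$, no function fits two configurations with different targets. Two configurations \emph{conflict} if their targets differ and
\[
\Delta:=\sum_{i:\,x_i\in\text{block}}\delta_i\le0
\]
whenever $f^0\in\HH$ fits the first and $f^1\in\HH$ fits the second. A block is \emph{contested} if there is a random pair of conflicting configurations, each of which has density at most $C_0=288e^4$ with respect to the prior law of the configuration given the inputs.

\begin{proposition}\label{amplify}
Suppose that, for all inputs, every balanced spike block is contested or every balanced shift block is contested. Then, under the prior,
\[
\E\|\fz-\fs\|^2\ge c/D\qquad\text{and}\qquad\Pr\big(\|\fz-\fs\|^2<c/D\big)\le4e^{-ck}.
\]
\end{proposition}

\begin{proof}
Let $j=\lceil k/4\rceil$. The number of inputs in a given set of $j$ points is binomial with mean $jm$. By Chernoff's bound, the probability that some $j$ points are all sampled more than $2m$ times, or all fewer than $m/2$ times, is at most
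\[
2\binom Nj e^{-jm/8}\le2\big(8eDe^{-m/8}\big)^j\le2e^{-k}.
\]
Outside this event at least $k/2$ blocks of each kind are balanced. Fix such inputs.

Let $\alpha=1/C_0$. The configuration of a contested block can be generated as follows. With probability $\alpha$ the block is \emph{active}: draw a conflicting pair and select one member by a fair coin. Otherwise draw from the remainder of the prior law, which is nonnegative by the density bound. The number $A$ of active blocks satisfies $\E A\ge\alpha k/2$ and $\Pr(A<\alpha k/4)\le e^{-\alpha k/16}$.

Condition on everything except the coins $\omega\in\{0,1\}^A$. Let $W(\omega)$ be the set of active blocks whose configuration the output does not fit. We claim that the map
\[
\omega\mapsto\big(W(\omega),\,\omega|_{W(\omega)}\big)
\]
is injective. Suppose that $\omega\ne\omega'$ have the same image. On each block where they differ, both outputs fit their configurations. Hence the outputs are distinct, and these blocks contribute at most $0$ to $\sum_i\delta_i$. On every other block the labels agree, so the contribution is $0$. This contradicts the strict inequality in Lemma~\ref{cycle}.

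It follows that
\[
\E_\omega4^{-|W|}\le2^{-A}\sum_{W\subset\{1,\dots,A\}}2^{|W|}4^{-|W|}=(3/4)^A .
\]
Jensen's inequality gives $\E_\omega|W|\ge A/5$, and Markov's inequality gives $\Pr_\omega(|W|\le A/10)\le e^{-A/7}$. Since $\|\fz-\fs\|^2\ge|W|/(32kD)$, both claims follow.
\end{proof}

\subsection{Towards arbitrary losses: Sensitive losses confuse outliers with spikes}

We compare the influence of an outlier $u$ with that of an ordinary label. Put
\begin{gather*}
w(u)=\ell\big(u-\tfrac14\operatorname{sgn}u\big)-\ell\big(u-\tfrac34\operatorname{sgn}u\big),\\
B=\ell(\tfrac{11}2)-\ell(\tfrac52)+\ell(-\tfrac{11}2)-\ell(-\tfrac52).
\end{gather*}
Call $\ell$ \emph{sensitive} if $J'=\{u\in J:w(u)\ge4mB\}$ has Lebesgue measure at least $1/4$.

\begin{proposition}\label{sensitive}
If $\ell$ is sensitive, then every balanced spike block is contested.
\end{proposition}

\begin{proof}
Let the block contain $n_b\in[mD/2,2mD]$ observations. Choose one of them, $i$, uniformly, put $a=x_i$, and choose $u$ uniformly in $J'$. In the first configuration the target is $0$, the label $y_i$ equals $u$, and all other labels are ordinary. In the second the target is $\operatorname{sgn}(u)\mathbf 1_{\{a\}}$. Its labels at $a$ are redrawn as ordinary labels for this target, and its other labels are unchanged.

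We have $n_bp_0\in[1/2,2]$ and $(1-p_0)^{n_b}\ge e^{-4}$, and $J$ has measure $18$. The densities of the two configurations are therefore at most
\[
\frac{2|J|}{|J'|\,n_bp_0(1-p_0)^{n_b-1}}\le288e^4
\qquad\text{and}\qquad
\frac{2m/n_b}{(4D)^{-1}(1-p_0)^{n_b}}\le16e^4 .
\]

Let $f^0,f^1$ fit the two configurations, and suppose $u>0$. The case $u<0$ is symmetric. Then $|f^0(a)|\le1/4$ and $|f^1(a)-1|\le1/4$. Only observations at $a$ contribute to $\Delta$, and they give at most $4m$ brackets in \eqref{delta}. The bracket with label $u$ is at most $-w(u)$, by monotonicity. Every other bracket has label $\pm4$ and is at most $B$. Hence $\Delta\le4mB-w(u)\le0$.
\end{proof}

\subsection{Towards arbitrary losses: Insensitive losses misjudge the mean}

\begin{proposition}\label{insensitive}
Suppose that $\ell$ is not sensitive. Suppose also that either $D\ge\tau^{1+4\epsilon}$, or every $f\in\HH$ is constant on each shift block. Then every balanced shift block is contested.
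\end{proposition}

\begin{proof}
We have $B>0$, since otherwise $J'=J$. If $s>0$ and $[s+\frac12,s+\frac34]\subset J$, this interval contains some $u\notin J'$. Then $\ell(s+\frac14)-\ell(s)\le w(u)<4mB$. The same argument applies on the negative axis. Summing these increments gives
\begin{equation}\label{increments}
\ell(\pm\tfrac{13}2)-\ell(\pm\tfrac32)\le80mB,\qquad\ell(\tau+2)-\ell(\tau-1)\le48mB .
\end{equation}

Let the block contain $n_b\ge mD/2$ observations. Take the targets $0$ and $r$, and draw the label pairs independently from \eqref{coupling}. Let $f^0,f^1$ fit the two configurations. Both take values in $[-\frac12,\frac12]$ on the block, so \eqref{increments} gives $\delta_i\le160mB$ for all $i$. Call a point $x$ \emph{accurate} if $|f^0(x)|\le r/4$ and $|f^1(x)-r|\le r/4$.

Let $\tilde\ell(u)$ be the value of $\ell$ after $|u|$ is clipped to $[\frac52,\frac{11}2]$, keeping the sign of $u$. By monotonicity, a flip at an accurate point has $\delta_i\le-G(U_i)$, where
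\[
G(u)=\tilde\ell(u-\tfrac r4)-\tilde\ell(u-\tfrac{3r}4)+\tilde\ell(-u-\tfrac{3r}4)-\tilde\ell(-u-\tfrac r4).
\]
Here $0\le G\le B$. Since $\tilde\ell$ is constant near $\pm2$ and $\pm6$, integration gives $\E G(U)=rB/8$. An outlier at an accurate point has $\delta_i\le G'(U_i')$, where
\[
G'(u)=\ell(\tau+u+\tfrac r4)-\ell(\tau+u-\tfrac{5r}4)\ge0 .
\]
By \eqref{increments}, $\E G'(U')\le\frac{3r}2\cdot48mB=72rmB$.

Let $S$ be the sum of $G(U_i)$ over all flips in the block, and $T$ the sum of $G'(U'_i)$ over all outliers. Neither depends on $f^0$ or $f^1$. With $\Gamma=n_br^2B$, we have
\[
\E S=\Gamma/8,\qquad\operatorname{Var}S\le B\Gamma/8,\qquad \E T\le n_b\frac{10r}\tau\,72rmB\le720\eta\Gamma .
\]
Hence $\Pr(S<\Gamma/16)\le32/(n_br^2)\le64/m\le1/4$ and $\Pr(T>\Gamma/32)\le1/4$. We condition the pair on the event $S-T\ge\Gamma/32$, which has probability at least $1/2$. Each configuration then has density at most $4$ with respect to the prior. On this event,
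\[
\Delta\le-\Gamma/32+161mB\cdot\#\{i:x_i\text{ is an inaccurate point of the block}\}.
\]

If $f^0$ and $f^1$ are constant on the block, then every point is accurate, because $Dr^2\ge1$. Thus $\Delta<0$. In general, the definition of fitting leaves at most $2r^{-2}$ inaccurate points, each sampled at most $2m$ times. Therefore
\[
\Delta\le mB\big(-Dr^2/64+644\,mr^{-2}\big).
\]
This is negative when $D\ge\tau r^{-4}=\tau^{1+4\epsilon}$, since $m\le10^{-5}\tau$.
\end{proof}

\section{Mean Calibration Forces Outliers to Be Influential}

Proposition~\ref{insensitive} needs large blocks when $\HH$ is arbitrary, because the output may react to individual outliers. For regular losses we remove this cost by using a long cycle. In this section $\xi_1,\dots,\xi_n$ are i.i.d.\ and independent of the inputs, with
\[
\Pr(\xi_i=\tau)=p:=r/\tau,\qquad\Pr(\xi_i=0)=1-p .
\]
Thus $\E\xi_i=r$. Let $h=1/(2\lceil r^{-2}\rceil)$, and let $\mathcal C$ be the set of constant functions $t$ and $t+r$ with $t\in\{0,h,2h,\dots,\frac12\}$. All models below satisfy Assumption~\ref{as}.

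\begin{proposition}\label{calibration}
Consider the grid design, or a fixed design with $\epsilon\ge1$. Suppose that a scheme with a regular loss satisfies $\E\|\fz-\fs\|^2\le(r/72\Lambda)^2$ for all $\fs\in\mathcal C$ and all i.i.d.\ noise obeying Assumption~\ref{as}. Then $\psi(\tau)\ge\tau/2$.
\end{proposition}

\begin{proof}
Write the output for the labels $y_i=t$ as $t+e_t$, and the output for the labels $y_i=t+\xi_i$ as $t+r+e_t'$. We first show that each of these error functions $e$ satisfies
\begin{equation}\label{weighted}
\E\,\frac1n\sum_i(1+\xi_i)|e(x_i)|\le\frac r{24\Lambda}.
\end{equation}
We have $\E(1+\xi_i)^2\le2+2r\tau$. In a fixed design with $\epsilon\ge1$ this is at most $4$, and the Cauchy--Schwarz inequality gives \eqref{weighted}. In the grid design, put $Z_x=\sum_{i:x_i=x}(1+\xi_i)$. Since $r\tau\le m$,
\[
\E Z_x^2\le m^2(1+r)^2+m(2+2r\tau)\le9m^2 .
\]
The average in \eqref{weighted} equals $N^{-1}\sum_x(Z_x/m)|e(x)|$, so Cauchy--Schwarz applies again.

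Now use \eqref{eq:cycle} on the cycle of label vectors
\[
0,\quad\xi,\ \xi+h,\ \dots,\ \xi+\tfrac12,\quad\tfrac12,\ \tfrac12-h,\ \dots,\ 0 .
\]
The step from $\xi+t$ to $\xi+t+h$ contributes at most $\frac hn\sum_i\psi(\xi_i-r-e_t'(x_i))+\Lambda h^2/2$. Regularity gives
\[
\E\psi(\xi_i-r)\le-(1-p)r+p\psi(\tau)+p\Lambda r .
\]
By \eqref{weighted}, and since $p\le r$ and $h\le r^2$, the $1/(2h)$ upward steps have total expectation at most
\[
\tfrac12\big(p\psi(\tau)-r\big)+r/48+Cr^2 .
\]
The step from $t$ to $t-h$ contributes at most $\frac{\Lambda h}n\sum_i|e_t(x_i)|+\Lambda h^2/2$. So the downward steps have total expectation at most $r/48+Cr^2$.

Two steps remain: inserting the outliers and removing them. The function $g(u)=\ell(\tau-u)-\ell(-u)$ is $\Lambda\tau$-Lipschitz. Together these two steps contribute
\[
\frac1n\sum_{i:\,\xi_i=\tau}\big[g(e_0(x_i))-g(r+e'_{1/2}(x_i))\big]
\le\frac\Lambda n\sum_i\xi_i\big(r+|e_0(x_i)|+|e'_{1/2}(x_i)|\big),
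\]
whose expectation is at most $\Lambda r^2+r/12$. Adding the three bounds gives
\[
0\le\tfrac12\big(p\psi(\tau)-r\big)+r/8+Cr^2 .
\]
As $r$ is small, $p\psi(\tau)\ge r/2$, which is the claim.
\end{proof}

The next result replaces Proposition~\ref{sensitive} when inputs are not repeated.

\begin{proposition}\label{fixed}
Let $\epsilon\ge1$ and consider a fixed design. Take $kD$ disjoint cells of $m$ design points each, where $1\le m\le\eta\tau$ and $D\ge r^{-2}$. Let $\F$ contain $\mathcal C$ and the indicators of all unions of at most $k$ cells. Then every scheme with a regular loss has $\Err(\fz,\F)\ge c\,km/n$, even if the noise is required to be i.i.d.
\end{proposition}

\begin{proof}
Since $km/n\le1/D\le r^2$, Proposition~\ref{calibration} lets us assume that $\psi(\tau)\ge\tau/2$. Group the cells into $k$ blocks of $D$ cells. Independently on each block, let $\fs$ be $0$ with probability $1/2$, and otherwise the indicator of a uniformly chosen cell. Put $\fs=0$ elsewhere and $y_i=\fs(x_i)+\xi_i-r$.

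Fix a block. Let $e_i=\fz(x_i)-\fs(x_i)$, and let $Q$ be the sum of $e_i^2$ over the block. It suffices to prove that $\E Q>\beta m$ with $\beta=10^{-3}$. Suppose not. Write $\E_0$ and $\E_1$ for expectations given that the target on the block is zero and nonzero, respectively. Then $\E_0Q$ and $\E_1Q$ are at most $2\beta m$.

Choose $i$ uniformly in the block and let $a$ be its cell. Data set $0$ has target $0$ on the block and $\xi_i=\tau$. Data set $1$ has target $\mathbf 1_a$ on the block and $\xi_i=0$. All other noise variables and the targets on other blocks are shared. We mark the two data sets by superscripts.

In data set $1$, the index $i$ is uniform in the chosen cell, and conditioning on $\xi_i=0$ at most doubles probabilities. Hence
\[
\Pr(Q^1>m)\le4\beta,\qquad\Pr(|e_i^1|>\tfrac14)\le64\beta .
\]
In data set $0$, conditioning on $\xi_i=\tau$ introduces the density $\xi_i/r\le1/p$. We have $Dp\ge\tau^{\epsilon-1}\ge1$. In particular the block average $\bar\xi$ satisfies $\E(\bar\xi/r)^2\le1+1/(mDp)\le2$. Hence
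\[
\Pr(|e_i^0|>\tfrac14)\le\frac{16\,\E_0Q}{mDp}\le32\beta,\qquad
\Pr(Q^0>m)=\E_0\big[(\bar\xi/r)\mathbf 1_{\{Q>m\}}\big]\le2\sqrt\beta .
\]
These four bounds sum to less than $1$. Fix an outcome on which none of the four events occurs.

The labels differ only in $a$, and
\[
\delta_l=\int_{f^0(x_l)}^{f^1(x_l)}\big[\psi(y_l^1-u)-\psi(y_l^0-u)\big]\,\mathrm du .
\]
For $l\ne i$ in $a$ we have $y^1_l-y_l^0=1$, so $|\delta_l|\le\Lambda(1+|e_l^0|+|e_l^1|)$. By Cauchy--Schwarz these terms sum to at most $3\Lambda m$. For $l=i$ we have $y_i^0=\tau-r$ and $y_i^1=1-r$. The integral runs upward over a subinterval of $[-\frac14,\frac54]$ of length at least $\frac12$, so $\delta_i\le-\frac12(\tau/2-4\Lambda)\le-\tau/8$. Thus $\sum_l\delta_l\le3\Lambda\eta\tau-\tau/8<0$, contradicting Lemma~\ref{cycle}.
\end{proof}

\section{Error Analysis and Matching Error Bounds}

\subsection{Error analysis for Huber regression and for pairwise tests}

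In this subsection the design is random or fixed. The set $\HH$ is finite and consists of $[-1,1]$-valued functions, and $\bar f$ is an element of $\HH$ closest to $\fs$. The first bound is of the type proved in \cite{fgz,dlx}. We need the extra factor $\log\sigma$ in the denominator to match the lower bound exactly.

\begin{proposition}\label{huber}
Under Assumption~\ref{as} and for $\sigma\ge C$, the unpenalized Huber estimator over $\HH$ satisfies
\[
\E\|\fz-\fs\|^2\preccurlyeq\|\bar f-\fs\|^2+\sigma^{-2\epsilon}+\frac{\sigma\log|\HH|}{n\log\sigma}.
\]
\end{proposition}

\begin{proof}
For $f\in\HH$, let $d=f-\fs$ and $\Xi_f=\ell_\sigma(y-f(x))-\ell_\sigma(y-\fs(x))$. We have $|\ell'_\sigma(u)-2u|\le2|u|^{1+\epsilon}\sigma^{-\epsilon}$. Integrating this between $y-\fs(x)$ and $y-f(x)$ gives the comparison inequality of \cite{fengwu},
\begin{equation}\label{comparison}
\big|\E[\Xi_f|x]-d(x)^2\big|\le C\sigma^{-\epsilon}|d(x)|\le d(x)^2/2+C\sigma^{-2\epsilon}.
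\end{equation}
Also $|\Xi_f|\le2|d(x)|\min\{\sigma,|y|+1\}\le4\sigma$, so $\E[\Xi_f^2|x]\preccurlyeq\sigma^{1-\eb}d(x)^2$.

Take $\lambda=\eb\log\sigma/(8\sigma)$, so that $e^{\lambda|\Xi_f|}\le\sigma^{\eb/2}$. We use $e^{-u}\le1-u+u^2e^{|u|}$ and the fact that $\lambda\sigma^{1-\eb/2}\to0$ as $\sigma\to\infty$. For $\sigma\ge C$ this gives
\[
\E[e^{-\lambda\Xi_f}|x]\le1-\lambda d(x)^2/4+C\lambda\sigma^{-2\epsilon}.
\]
Let $\bar\Xi_f$ be the sample average of $\Xi_f$, and put $Y_f=\|f-\fs\|^2/4-C\sigma^{-2\epsilon}-\bar\Xi_f$. By independence, $\E e^{n\lambda Y_f}\le1$. Jensen's inequality then gives $\E\max_fY_f\le\log|\HH|/(n\lambda)$. Finally, $\bar\Xi_{\fz}\le\bar\Xi_{\bar f}$, and \eqref{comparison} bounds $\E\bar\Xi_{\bar f}$.
\end{proof}

The next bound serves as a benchmark. It combines the testing method of Le Cam and Birg\'e \cite{birge} with truncation in the manner of Catoni \cite{catoni}; see also \cite{ac,lm}. Let $\phi$ denote clipping to $[-1,1]$. Checking $|u|\le1$, $u>1$ and $u<-1$ separately shows that $e^{\phi(u)}\le1+u+2|u|^{1+\eb}$. For independent $V_i$ and $\lambda>0$, it follows that
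\begin{equation}\label{test}
\Pr\Big(\sum_i\phi(\lambda V_i)\ge0\Big)\le\exp\Big(\sum_i\big[\lambda\E V_i+2\lambda^{1+\eb}\E|V_i|^{1+\eb}\big]\Big).
\end{equation}

\begin{proposition}\label{tournament}
There is an estimator $\hat f$, depending on $\HH$, $\rho_x$ and $\epsilon$, such that under Assumption~\ref{as}
\[
\E\|\hat f-\fs\|^2\preccurlyeq\|\bar f-\fs\|^2+\big(\log(2|\HH|)/n\big)^{2\eb/(1+\eb)}.
\]
\end{proposition}

\begin{proof}
For $f,g\in\HH$, let $d=\|f-g\|$ and $V_i=(y_i-f(x_i))^2-(y_i-g(x_i))^2$. Take $\lambda=cd^{1/\eb-1}$ with $c$ small, and say that $f$ beats $g$ if $\sum_i\phi(\lambda V_i)<0$. Two functions cannot beat each other. We have $\sum_i\E|V_i|^{1+\eb}\preccurlyeq nd^{1+\eb}$. If $\|f-\fs\|\le d/4$, then $\sum_i\E V_i\le-nd^2/2$. By \eqref{test}, $f$ then beats $g$ except with probability $\exp(-cnd^{1+1/\eb})$.

Let $\hat f$ minimize $\max\{\|f-g\|:f\text{ does not beat }g\}$ over $f\in\HH$. If $\bar f$ beats every $g$ at distance more than $s$ from it, then $\|\hat f-\bar f\|\le s$. So for $s\ge4\|\bar f-\fs\|$,
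\[
\Pr(\|\hat f-\bar f\|>s)\le|\HH|\exp(-cns^{1+1/\eb}).
\]
Integrating this tail completes the proof.
\end{proof}

\subsection{Main results}

\begin{theorem}[No scheme is minimax optimal]\label{thmA}
Let $\epsilon>0$ and $1\le k\le n/C$. There are a random design on $[0,1]$ and a class $\F$ of step functions with at most $3k$ jumps and $\log|\F|\preccurlyeq k\log(n/k)$ such that the following hold.
\begin{enumerate}
\item[(i)] Some estimator satisfies $\Err(\hat f,\F)\preccurlyeq\exp\big(-c(n/k)^{1/(4\epsilon+2)}\big)$.
\item[(ii)] Every scheme satisfies $\Err(\fz,\F)\ge c\,(k/n)^{1-1/(4\epsilon+2)}$.
\item[(iii)] For any $L$ schemes, there is a distribution obeying Assumption~\ref{as}, with $\fs\in\F$, under which all $L$ outputs simultaneously satisfy
\[
\|\fz-\fs\|^2\ge c\,(k/n)^{1-1/(4\epsilon+2)}
\]
with probability at least $1-4Le^{-ck}$.
\end{enumerate}
\end{theorem}

\begin{proof}
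With $\nu=1+4\epsilon$, define $\tau$ and $D$ by
\begin{equation}\label{choice}
n=2\eta k\tau^{1+\nu},\qquad D=\lceil\tau^\nu\rceil .
\end{equation}
Then \eqref{param} holds and $1/D\asymp(k/n)^{\nu/(1+\nu)}$. Take the grid design and $\F=\F_0$. By Propositions~\ref{sensitive} and~\ref{insensitive}, every scheme satisfies the hypothesis of Proposition~\ref{amplify}. This proves (ii). The prior is the same for all schemes, so a union bound and averaging over the prior prove (iii).

For (i), suppose that $\fs$ is constant on a set $I$ and differs there by at least $d$ from a given $\theta\in[-1,1]$. Apply \eqref{test} with $V_i=\pm(y_i-\theta)\mathbf 1_I(x_i)$ and $\lambda=cd^{1/\eb}$. This determines the sign of $\fs-\theta$ on $I$, except with probability $\exp(-cn\rho_x(I)d^{1+1/\eb})$. At each point of a spike block, use $\theta=\pm\frac12$ and $d=\frac12$. On each shift block, use $\theta=d=r/2$, and note that $Dr^{1+1/\eb}\ge1$. Each value $\fs(x)$ is then recovered exactly, except with probability $2e^{-cm}$. Since $m\asymp(n/k)^{1/(4\epsilon+2)}$, (i) follows.
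\end{proof}

\begin{theorem}[The exact rate of risk minimization]\label{thmB}
Let $\epsilon>0$ and $C\log n\le K\le n/C$. Let $\mathcal S(\F)$ consist of all schemes with a regular loss, together with all schemes that have an arbitrary loss and $\HH\subset\F$. Then
\[
\sup_{\rho_x,\ \log|\F|\le K}\ \inf_{\fz\in\mathcal S(\F)}\Err(\fz,\F)\ \asymp\ \Big(\frac K{n\log(n/K)}\Big)^{\frac{2\epsilon}{2\epsilon+1}},
\]
where the supremum is over random designs and classes of $[-1,1]$-valued functions. Unpenalized Huber regression over $\F$ attains the upper bound. On every such problem, pairwise tests achieve $\Err(\hat f,\F)\preccurlyeq(K/n)^{\min\{1,\,2\epsilon/(1+\epsilon)\}}$.
\end{theorem}

\begin{proof}
For the upper bounds take $\HH=\F$ in Propositions~\ref{huber} and~\ref{tournament}, with $\sigma^{1+2\epsilon}=(n/K)\log(n/K)$.

For the lower bound, let $k=\lfloor c_1K/\log(n/K)\rfloor$ with $c_1$ a small constant. Then $k\ge1$ if $C$ is large. Use \eqref{choice} with $\nu=2\epsilon$, the grid design, and $\F=\F_0\cup\mathcal C$. Since $|\mathcal C|\preccurlyeq D$,
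\[
\log|\F|\preccurlyeq k\log(n/k)\le c_1\big(2+\log(1/c_1)\big)K .
\]
So $\log|\F|\le K$ for small $c_1$. Moreover, $r^2\asymp1/D\asymp(k/n)^{2\epsilon/(2\epsilon+1)}$, which is the claimed rate.

If $\HH\subset\F$, then every hypothesis is constant on each shift block. Propositions~\ref{amplify}--\ref{insensitive} give $\Err(\fz,\F)\ge c/D$.

Now let $\ell$ be regular and $\HH$ arbitrary. By Proposition~\ref{calibration}, either $\Err(\fz,\F)\ge cr^2$ or $\psi(\tau)\ge\tau/2$. In the second case, $w(u)\ge\frac12(\tau/2-\Lambda)\ge\tau/8$ for $u\in[\tau,\tau+1]$. Since $\ell(u)\le\Lambda u^2/2$, we have $B\le31\Lambda$, and so $4mB\le124\Lambda\eta\tau\le\tau/8$. Thus $\ell$ is sensitive, and Propositions~\ref{amplify} and~\ref{sensitive} give $\Err(\fz,\F)\ge c/D$.
\end{proof}

\begin{theorem}[Denoising]\label{thmC}
Let $\epsilon\ge1$. The following lower bounds hold for every scheme with a regular loss, even when the noise is i.i.d.
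\begin{enumerate}
\item[(i)] Let $x_i=i/n$ and $1\le k\le n/C$. Let $\F$ consist of the $[-1,1]$-valued signals with at most $2k$ jumps. Then
\[
\Err(\fz,\F)\ge c\,(k/n)^{\frac{2\epsilon}{2\epsilon+1}},\qquad\text{while}\qquad\inf_{\hat f}\Err(\hat f,\F)\preccurlyeq\frac kn\log\frac nk .
\]
\item[(ii)] Let the design be a square array of $n=4^j\ge C$ pixels. Let $\F$ consist of the $[-1,1]$-valued images with $n^{-1/2}\sum_{x\sim x'}|f(x)-f(x')|\le1$, the sum being over adjacent pairs of pixels. Then
\[
\Err(\fz,\F)\ge c\,n^{-\frac{2\epsilon}{4\epsilon+1}},\qquad\text{while}\qquad\inf_{\hat f}\Err(\hat f,\F)\preccurlyeq\sqrt{\frac{\log n}n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both lower bounds follow from Proposition~\ref{fixed} with $D=\lceil r^{-2}\rceil$. For (i), take $\tau^{1+2\epsilon}=n/k$, and let the cells be intervals of $m=\lfloor\eta\tau\rfloor$ points. For (ii), take $\tau^{1+4\epsilon}=n$, let the cells be dyadic squares of $m\in[\eta\tau/4,\eta\tau]$ pixels, and put $k=\lfloor\sqrt{n/m}/4\rfloor$. A union of at most $k$ such squares has variation at most $4k\sqrt{m/n}\le1$. In both cases $kDm\le n$, and $km/n$ has the stated order.

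For the upper bounds, apply Proposition~\ref{tournament} to a net. In (i), round the levels to multiples of $k/n$. This gives $\log|\HH|\preccurlyeq k\log(n/k)$. In (ii) we use the following theorem of Cohen, DeVore, Petrushev and Xu \cite{cdpx}: a function on the unit square with total variation at most $1$ can be approximated by a constant and $s$ Haar wavelets with squared $L_2$ error at most $C/s$. An image involves only $n$ Haar functions. Round the retained coefficients to multiples of $1/n$ and clip the result to $[-1,1]$. This gives a net with $\log|\HH|\preccurlyeq s\log n$ and squared error at most $C/s$. Take $s\asymp\sqrt{n/\log n}$.
\end{proof}

\subsection{From one loss to all losses: Technical contributions}

\paragraph{(A) Comparing outputs across data sets.} Earlier lower bounds exhibit a bad hypothesis with small empirical risk, which a penalty could exclude. We compare the scheme's own outputs on coupled data sets. Any penalty that rejects a false spike must then also reject a true one.

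\paragraph{(B) Counting conflicts.} The injection in Proposition~\ref{amplify} never evaluates the loss on a block where the output is poor. This is why unbounded hypotheses and discontinuous losses cause no difficulty. It also gives the exponential bound needed for data-driven tuning.

\paragraph{(C) Calibration along a long cycle.} In Proposition~\ref{calibration}, the bias of the loss accumulates over a path of constant length, while the outliers are inserted and removed only once. This yields the sharp exponent without any capacity assumption.

\section{Extended Discussion and Perspectives}

\subsection{What do the results say about entropy-based theories?}

Suppose that $\F$ has $L_2$ metric entropy at most a constant times $s^{-q}$ at every scale $s$. Applied to a net, Propositions~\ref{huber} and~\ref{tournament} give the rates
\[
(n\log n)^{-2/(q+2+1/\epsilon)}\qquad\text{and}\qquad n^{-2/(q+\max\{2,\,1+1/\epsilon\})},
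\]
with constants that also depend on the entropy bound. The class in the proof of Theorem~\ref{thmB} consists of constants and of functions of norm at most $r$. With $K\asymp r^{-q}$, it therefore satisfies such a bound. So in the worst case, the schemes of that theorem cannot improve on the first rate. When $1/q$ is the dimension-adjusted smoothness, its exponent is the one found in \cite{fgz} for Huber networks. That exponent is thus a limit of risk minimization itself.

\subsection{Where does the barrier stop?}

Theorems~\ref{thmA} and~\ref{thmB} use a design with atoms, and Theorem~\ref{thmC} measures error at the design points. One of these is needed when $\HH$ is unrestricted. Under an atomless design, any estimator can be altered at the inputs so that it interpolates the labels. It then becomes a least squares minimizer over a suitable $\HH$, with unchanged prediction error. For $\HH\subset\F$ the issue does not arise, and replacing grid points by intervals gives the same lower bound under the uniform design on $[0,1]$.

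The hard targets contain narrow features at unknown locations. The results do not say that Huber regression is suboptimal on every class, and they are compatible with optimality over smooth kernel classes. They also do not cover input-dependent losses, early stopping, or procedures that refit or recenter a preliminary estimate.

Two questions remain open. We do not know the sharp exponent when the loss is irregular and the hypothesis space is also unrestricted. We also do not know the sharp rate in fixed-design denoising when $\epsilon<1$.

\section{Conclusion}

A single loss cannot both preserve the conditional mean and protect narrow features from outliers, and no penalty or hypothesis space repairs this. Under a $(1+\epsilon)$-moment condition, the best general exponent for risk minimization with a regular loss is $2\epsilon/(2\epsilon+1)$, and the Huber loss already attains it. A method that is minimax optimal in general must go beyond \eqref{scheme}. One way is to let the truncation depend on the pair of functions being compared.

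\end{document}
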